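# On universal solutions of resource allocation problems with overlapping submodular constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A resource allocation problem (RAP) with one system of submodular constraints has a solution that minimizes $\sum_i a_i f(x_i/a_i+b_i)$ for all convex functions $f$ at once. With two or more systems, such a solution need not exist. We determine how much the constraints must be relaxed to restore it. The answer depends only on the largest number $k$ of systems that involve the same activity. We prove that a single allocation meets the resource total and the individual bounds exactly, exceeds upper constraints by a factor of at most $(1+o(1))\ln k$, falls short of lower constraints by a factor of at most $(1+o(1))k$, and costs no more than the optimum for every convex $f$. Both factors are asymptotically optimal. For one-sided constraints, we find the exact factor for every $k$ and the complete trade-off between the systems. The proofs rest on a necessary and sufficient condition that applies to arbitrary convex sets. As an application, we obtain the optimal simultaneous approximation ratio for bandwidth allocation in terms of the route length, independently of the number of users and the capacities.

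## 1 Introduction

A resource allocation problem (RAP) asks how a fixed amount $R$ should be shared among $n$ activities at minimum convex cost. Besides individual bounds, most models restrict the amounts given to groups of activities. The best understood case is the one where these restrictions form a single submodular system [7].

In this case, the choice of cost function matters remarkably little. Schoot Uiterkamp, Gerards, and Hurink [15] study the $(a,b,f)$-separable objectives
$$\Phi_f(x)=\sum_{i=1}^n a_i f\Big(\frac{x_i}{a_i}+b_i\Big).$$
For continuous variables, they show that the optimal solution for $f(y)=\frac12y^2$ is optimal for every convex $f$. This builds on [17, 6, 13]. They name the extension to other problems as a main direction for further research. An exact extension was later ruled out: base polytopes are the only compact convex sets with such a solution for all $a$ and $b$ [14]. Already the intersection of two of them can fail (see also [5]).

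Yet many models impose several systems at once. A connection in a network uses several links, and a cell in a sampling design belongs to a row and a column. We therefore ask a quantitative question. Call an allocation of exactly $R$ units *universal* if, for every convex $f$, it costs no more than the best feasible allocation for that $f$. By how much must a universal allocation violate the group constraints?

In this article, we show that the answer depends only on the *overlap* $k$, the largest number of upper or of lower systems that involve one activity. The number of activities, the total number of systems, and the numerical data play no role. For upper constraints, the best possible factor is
$$\kappa(k)=\inf_{\tau>0}\,(1+k\tau)\ln(1+1/\tau)=\ln k+\ln\ln k+O(1).$$
Here $\kappa(1)=1$ corresponds to the result of [15]. Further values are $\kappa(2)=2$, $\kappa(3)\approx2.75$, $\kappa(10)\approx4.56$, and $\kappa(100)\approx7.46$. For lower constraints, the best possible factor is $k$. Our main result is that both factors can be attained at the same time, up to lower-order terms, when constraints of both types are present.

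The closest earlier work concerns approximate majorization. Kumar and Kleinberg [11], Goel and Meyerson [9], and Cho and Goel [3] construct allocations that approximate all symmetric concave utilities simultaneously. Their factors are logarithmic in the size or the numerical range of the instance. For example, the factor in [3] is $O(\log\max\{n,m,Q\})$ for $n$ users, $m$ links, and capacity ratio $Q$. We are not aware of an earlier dimension-free guarantee for two-sided constraints.

Two other areas supply tools. In online packing, factors of order $\log k$ are known from Buchbinder and Naor [2] and Tröbst and Udwani [16]. These suggest the order of magnitude for upper constraints, and our integer algorithm adapts their exponential prices. Our lower bounds use instances in which no solution serves all prefixes well, as Gamlath et al. [8] do for matchings. In risk aggregation, $\kappa(k)$ occurs as the correction factor for the harmonic mean of $k$ dependent p-values [18]. From that area we borrow a pointwise inequality of the type in [4] and a coupling theorem of Blanchet et al. [1].

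Our contributions are the following:

1. We characterize the pairs of sets $\mathcal C,\mathcal D$, with $\mathcal D$ convex, for which $\mathcal D$ always contains an allocation that is universal for $\mathcal C$. The case $\mathcal C=\mathcal D$ gives the reduction of [15] and its converse in [14].
2. We prove dimension-free relaxation factors for any collection of submodular and supermodular systems. They are exact for one-sided constraints and for $k=1$, and asymptotically exact in general.
3. We compute universal allocations in polynomial time, and give a greedy algorithm for integer variables under upper constraints.

Section 2 defines the problems and Section 3 proves the characterization. Section 4 derives the factors and the algorithms. Section 5 discusses applications and Section 6 concludes. The two longer lower-bound constructions are in the appendices.

## 2 Problem formulation and preliminaries

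### 2.1 Notation and definitions

Let $\mathcal N=\{1,\dots,n\}$, let $\bar e$ be the all-ones vector, and let $e^i$ be the $i$th unit vector. We write $x(S)=\sum_{i\in S}x_i$ and $\{p>s\}=\{i\in\mathcal N: p_i>s\}$. For $R>0$, put
$$\Sigma=\{x\in\mathbb R^n_{\ge0}:x(\mathcal N)=R\}.$$
A bounded problem can be moved into the nonnegative orthant by a translation, which changes $b$ but not the form of the objective.

Fix $a\in\mathbb R^n_{>0}$, $b\in\mathbb R^n$, and a nonempty compact set $\mathcal C\subseteq\Sigma$. A vector $x\in\Sigma$ is *universal for $\mathcal C$* if
$$\Phi_f(x)\le\Phi_f(z)\qquad\text{for all }z\in\mathcal C\text{ and all convex }f:\mathbb R\to\mathbb R.$$
The inequality then also holds for costs such as $1/y$ and $-\log y$ on $y>0$, which are increasing limits of finite convex functions.

Let $\rho(S)=\max_{z\in\mathcal C}z(S)$ and $\underline\rho(S)=\min_{z\in\mathcal C}z(S)=R-\rho(\mathcal N\setminus S)$. The Lovász extension of $\rho$ is
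$$\hat\rho(p)=\int_0^\infty\rho(\{p>s\})\,ds-\int_0^\infty\underline\rho(\{p<-s\})\,ds .$$
For $x\in\Sigma$, we define
$$\Delta(x,p):=\hat\rho(p)-p^\top x=\int_{-\infty}^{\infty}\big(\rho(\{p>s\})-x(\{p>s\})\big)\,ds. \tag{1}$$
If $p_1\ge\dots\ge p_n$ and $S_t=\{1,\dots,t\}$, then
$$\Delta(x,p)=\sum_{t<n}(p_t-p_{t+1})\big(\rho(S_t)-x(S_t)\big). \tag{2}$$
Thus $\Delta(x,\cdot)$ is additive on vectors that are sorted by a common ordering. Moreover, $\Delta(z,p)\ge0$ for $z\in\mathcal C$, so that $p^\top(z-x)\le\Delta(x,p)$.

### 2.2 Problem classification

An instance consists of $R$, bounds $0\le l\le u$, a set $\mathcal M^+$ of *upper systems*, and a set $\mathcal M^-$ of *lower systems*. System $j$ involves a set $\mathcal N_j\subseteq\mathcal N$. An upper system is given by a submodular function $r_j$ on $\mathcal N_j$, and a lower system by a supermodular function $g_j$. Both vanish on the empty set. For factors $\alpha_j\ge1$ and $0\le\gamma_j\le1$, let $\mathcal C(\alpha,\gamma)$ be the set of solutions to
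$$\begin{aligned}
&x(\mathcal N)=R,\qquad l\le x\le u,\\
&x(S)\le\alpha_j\,r_j(S), && j\in\mathcal M^+,\ S\subseteq\mathcal N_j,\\
&x(S)\ge\gamma_j\,g_j(S), && j\in\mathcal M^-,\ S\subseteq\mathcal N_j .
\end{aligned}$$
The feasible set $\mathcal C$ is obtained when all factors equal 1. We assume that it is nonempty, so $\emptyset\ne\mathcal C\subseteq\mathcal C(\alpha,\gamma)$. A scalar $\alpha$ or $\gamma$ applies to all systems of its type.

The instance has *overlap $k$* if every activity is involved in at most $k$ upper and at most $k$ lower systems. Each constraint structure of [15] (generalized bound, nested, laminar, or submodular) is described by one upper and one lower system. Hence any $k$ of them together have overlap $k$.

We call factors *sufficient* for a class of instances if, for each instance and all $a,b$, the set $\mathcal C(\alpha,\gamma)$ contains an allocation that is universal for $\mathcal C$. Solving the relaxed quadratic problem does not produce such an allocation, however large $\alpha$ is.

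**Example 1.** Fix $\alpha\ge1$. Take $n=4$, $R=2\alpha$, $l=0$, $u=R\bar e$, $a=\bar e$, $b=(0,3\alpha,3\alpha,9\alpha)$, and the constraints $x_1+x_2\le1$ and $x_1+x_3\le1$. Every point of the relaxed set has $x_4\ge x_1$. If $x_1>0$, the direction $(-1,1,1,-1)$ is therefore feasible, and the quadratic cost has derivative at most $-\alpha$ along it. So the relaxed quadratic optimum has $x_1=0$. For $f(y)=\max(1-y,0)$ it costs 1, whereas the feasible point $(1,0,0,R-1)$ costs 0.

## 3 Reduction of universality to a condition on linear objectives

In this section, $\mathcal C$ and $\mathcal D$ are arbitrary nonempty compact subsets of $\Sigma$, and $\mathcal D$ is convex. The functions $\rho$ and $\Delta$ refer to $\mathcal C$.

**Condition 1.** For every $p\in\mathbb R^n$, we have $\max_{x\in\mathcal D}p^\top x\ge\hat\rho(p)$.

Equivalently, $\Delta(x,p)\le0$ whenever $x$ maximizes $p^\top x$ over $\mathcal D$.

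**Theorem 1.** *The following statements are equivalent.*

1. *Condition 1 holds.*
2. *For all $a$ and $b$, the set $\mathcal D$ contains an allocation that is universal for $\mathcal C$.*
3. *The same holds for $b=0$ and all positive integer vectors $a$.*
4. *The same holds for $a=\bar e$ and all $b$.*
5. *For every chain of subsets of $\mathcal N$, some $x\in\mathcal D$ satisfies $x(S)\ge\rho(S)$ for all sets $S$ in the chain.*

*Proof.* $1\Rightarrow2$. Let $f_1,\dots,f_m$ be differentiable convex functions, and let $z^t$ minimize $\Phi_{f_t}$ over $\mathcal C$. Fix weights $\mu_t\ge0$ with sum 1, and let $x$ minimize $\sum_t\mu_t\Phi_{f_t}$ over $\mathcal D$. Define
$$p^t_i=-\mu_tf_t'(x_i/a_i+b_i),\qquad p=\sum_tp^t.$$
By first-order optimality, $x$ maximizes $p^\top x$ over $\mathcal D$. Ordering the activities by increasing $x_i/a_i+b_i$ sorts all vectors $p^t$ at once. By convexity and (2),
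$$\sum_t\mu_t\big(\Phi_{f_t}(x)-\Phi_{f_t}(z^t)\big)\le\sum_t(p^t)^\top(z^t-x)\le\sum_t\Delta(x,p^t)=\Delta(x,p)\le0 .$$
The left-hand side is continuous and convex in $x$ and linear in $\mu$. The minimax theorem therefore gives a single $x\in\mathcal D$ with $\Phi_{f_t}(x)\le\Phi_{f_t}(z^t)$ for all $t$.

Thus the closed sets $\{x\in\mathcal D:\Phi_f(x)\le\min_{\mathcal C}\Phi_f\}$, with $f$ differentiable and convex, have the finite intersection property. By compactness, they have a common point. It is universal because every convex function on $\mathbb R$ is a pointwise limit of differentiable convex functions.

Statement 2 implies 3 and 4. For the next two steps, we may assume that the chain consists of the sets $S_t=\{1,\dots,t\}$.

$3\Rightarrow5$. For an integer $H\ge R$, take $a_i=H^{2(n-i)}$ and $f_t(y)=-\min(y,H^{1-2(n-t)})$. For every $x\in\Sigma$,
$$x(S_t)\le-\Phi_{f_t}(x)=\sum_i\min\big(x_i,H^{1+2(t-i)}\big)\le x(S_t)+n/H .$$
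So a universal $x^H\in\mathcal D$ satisfies $x^H(S_t)\ge\rho(S_t)-n/H$ for all $t$. Take a limit point as $H\to\infty$.

$4\Rightarrow5$. Take $b_i=iR$ and $f_t(y)=-\min(y,(t+1)R)$. On $\Sigma$, the function $-\Phi_{f_t}(x)$ differs from $x(S_t)$ by a constant.

$5\Rightarrow1$. Apply statement 5 to the level sets of $p$ and use (1). ∎

For $\mathcal D=\mathcal C$, Condition 1 says that $\hat\rho$ is the support function of $\mathcal C$. This holds exactly when $\rho$ is submodular and $\mathcal C$ is its base polytope [7]. The universal allocation is then the unique quadratic optimum, so we recover the results of [15] and [14] on base polytopes.

Statement 5 also shows that the cost may depend on group totals.

**Corollary 1.** *Let $\Pi$ be the linear map that sums the coordinates within each block of a partition of $\mathcal N$. If $\mathcal C,\mathcal D$ satisfy Condition 1, then so do $\Pi\mathcal C,\Pi\mathcal D$.*

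## 4 Relaxation factors and algorithms for the constraint classes

Table 1 collects the results of this section.

| Constraints | Sufficient | Necessary |
|---|---|---|
| Upper | $\alpha=\kappa(k)$ | $\alpha\ge\kappa(k)$ |
| Lower | $\gamma=1/k$ | $\gamma\le1/k$ |
| Both, $k=1$ | $1/\alpha+\gamma\le1$ | $1/\alpha+\gamma\le1$ |
| Both | $\alpha=\kappa(k)+o(1)$ and $\gamma=1/(k+\sqrt k)$ | $\alpha\ge\kappa(k)$ and $\gamma\le1/k$ |
| Upper, integer variables, $a=\bar e$ | $\alpha=(1+o(1))\log_2k$ | $\alpha\ge\kappa(k)$ |

*Table 1: Relaxation factors for instances with overlap $k$.*

All our counterexamples have $l=0$ and $u=R\bar e$, and each of their systems bounds sums over disjoint groups. In the continuous case, they can be converted to have $a=\bar e$ and $b=0$. Indeed, if Condition 1 fails, Theorem 1 gives a counterexample with $b=0$ and integer $a$. Replace activity $i$ by $a_i$ copies of weight 1, and let the constraints act on their sum. Splitting $z_i$ equally among the copies preserves the cost, and merging copies does not increase it, by Jensen's inequality. A universal allocation for the new instance would thus give one for the old instance.

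The sufficiency proofs for continuous variables start from the following lemma.

**Lemma 1.** *Let $x$ maximize $p^\top x$ over $\mathcal C(\alpha,\gamma)$. There are nonnegative vectors $y^j$, $j\in\mathcal M^+$, and $w^j$, $j\in\mathcal M^-$, each vanishing outside $\mathcal N_j$, such that for all $z\in\mathcal C$ and $s\ge0$,*
$$\alpha_j\,z(\{y^j>s\})\le x(\{y^j>s\}),\qquad\gamma_j\,z(\{w^j>s\})\ge x(\{w^j>s\}). \tag{3}$$
*Moreover, with $y=\sum_jy^j$ and $w=\sum_jw^j$,*
$$\Delta(x,p)\le\hat\rho(y)-y^\top x+w^\top x-\int_0^\infty\underline\rho(\{w-y>s\})\,ds. \tag{4}$$

*Proof.* Linear programming duality gives $p=\theta\bar e+v+y-w$ with the following properties. We have $v_i>0$ only if $x_i=u_i$, and $v_i<0$ only if $x_i=l_i$. Each $y^j$ or $w^j$ is a nonnegative combination of indicator vectors of sets whose relaxed constraint in system $j$ is tight at $x$.

By sub- or supermodularity, the tight sets of one system are closed under union and intersection. A level set $\{y^j>s\}$ is empty or a union of intersections of tight sets, so it is tight. The same holds for $w^j$. Since $z$ satisfies the unrelaxed constraints, (3) follows.

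Put $d=y-w$. An index in $\{d+v>s\}\setminus\{d>s\}$ has $v_i>0$ and hence $z_i\le x_i$. An index in $\{d>s\}\setminus\{d+v>s\}$ has $z_i\ge x_i$. Therefore, for all real $s$ and $z\in\mathcal C$,
$$(z-x)(\{p>\theta+s\})\le(z-x)(\{d>s\}).$$
Maximizing over $z$ and integrating gives $\Delta(x,p)\le\Delta(x,d)=\hat\rho(d)-d^\top x$. Now (4) follows from the definition of $\hat\rho$ and from $\rho(\{d>s\})\le\rho(\{y>s\})$. ∎

We repeatedly use that $\int_0^\infty x(\{v>cs\})\,ds=v^\top x/c$ for $v\ge0$ and $c>0$.

### 4.1 Allocation under upper constraints

For $\beta_0,\beta\ge0$, define
$$A(\beta_0,\beta)=\int_0^1\frac{dt}{\beta+t\beta_0}.$$
This equals $\beta_0^{-1}\ln(1+\beta_0/\beta)$ if both arguments are positive. It equals $1/\beta$ if $\beta_0=0$, and $\infty$ if $\beta=0$.

**Lemma 2.** *Let $\beta_0\ge0$ and $\beta_j>0$, $j\in\mathcal M^+$, satisfy*
$$\beta_0+\sum_{j\in\mathcal M^+:\,i\in\mathcal N_j}\beta_j\le1\qquad\text{for all }i\in\mathcal N. \tag{5}$$
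*Then the vectors of Lemma 1 satisfy*
$$\hat\rho(y)\le\sum_{j\in\mathcal M^+}\frac{A(\beta_0,\beta_j)}{\alpha_j}\,(y^j)^\top x .$$

*Proof.* We claim that for $s>0$ and every activity $i$,
$$\mathbf 1[y_i>s]\le\sum_j\int_0^1\mathbf 1\big[y^j_i>s(\beta_j+t\beta_0)\big]\,dt. \tag{6}$$
Suppose that $y_i>s$. By (5), $\sum_j(y^j_i/s-\beta_j)_+>\beta_0$. If $\beta_0=0$, one of the integrals in (6) therefore equals 1. If $\beta_0>0$, the $j$th integral equals $\min\{1,(y^j_i/s-\beta_j)_+/\beta_0\}$, and these numbers sum to at least 1. This proves the claim.

Multiply (6) by $z_i$ for $z\in\mathcal C$, sum over $i$, and apply (3). This gives
$$\rho(\{y>s\})\le\sum_j\frac1{\alpha_j}\int_0^1x\big(\{y^j>s(\beta_j+t\beta_0)\}\big)\,dt .$$
Integration over $s>0$ completes the proof. ∎

**Theorem 2.** *Consider instances without lower systems.*

1. *If $\beta$ satisfies (5) and $\alpha_j\ge A(\beta_0,\beta_j)$ for all $j$, then the relaxed set contains a universal allocation for all $a$ and $b$.*
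2. *Factors $\alpha_1,\dots,\alpha_k$ are sufficient for the instances with $k$ upper systems if and only if there are $\beta_0,\dots,\beta_k\ge0$ with sum 1 such that $\alpha_j\ge A(\beta_0,\beta_j)$ for $j=1,\dots,k$.*

*Proof.* Here $w=0$, so (4) and Lemma 2 give $\Delta(x,p)\le0$. Theorem 1 yields part 1 and the sufficiency in part 2. Necessity is proved in Appendix A. ∎

**Corollary 2.** *A common factor $\alpha$ is sufficient for upper constraints with overlap $k$ if and only if $\alpha\ge\kappa(k)$.*

*Proof.* The substitution $\tau=\beta/(1-k\beta)$ shows that
$$\kappa(k)=\min_{0<\beta\le1/k}A(1-k\beta,\beta).$$
For sufficiency, give every system the minimizing $\beta$ and put $\beta_0=1-k\beta$. For necessity, note that some $j$ in part 2 has $\beta_j\le(1-\beta_0)/k$, and that $A$ decreases in its second argument. ∎

The choice $\tau=1/(k\ln k)$ gives $\kappa(k)\le\ln(k\ln k)+O(1)$. Conversely, for $\tau\le k^{-1/2}$ and $v=\tau k\ln k$,
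$$(1+k\tau)\ln(1+1/\tau)\ge\ln(k\ln k)-\ln v+v/2\ge\ln(k\ln k).$$
For larger $\tau$, the left-hand side is at least $\sqrt k\ln2$. This proves the expansion in Section 1.

Theorem 2 also describes how to favor some systems over others. For two systems, Jensen's inequality $A(\beta_0,\beta)\ge1/(\beta+\beta_0/2)$ reduces the criterion to $1/\alpha_1+1/\alpha_2\le1$. For any number of systems, the choice $\beta_0=\frac12$ and $\beta_j=1/(2j(j+1))$ gives system $j$ the factor $2\ln(j^2+j+1)$.

### 4.2 Allocation under lower constraints

**Theorem 3.** *Consider instances without upper systems. If $\sum_{j:\,i\in\mathcal N_j}\gamma_j\le1$ for every activity $i$, then the relaxed set contains a universal allocation for all $a$ and $b$. Conversely, factors $\gamma_1,\dots,\gamma_k$ that are sufficient for the instances with $k$ lower systems have sum at most 1.*

*Proof.* Here $y=0$. For $z\in\mathcal C$ and $s>0$, the assumption and (3) give
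$$z(\{w>s\})\ge\sum_j\gamma_jz(\{w^j>s\})\ge\sum_jx(\{w^j>s\}).$$
Hence the integral in (4) is at least $w^\top x$, and Theorem 1 applies.

For the converse, take activities $0,1,\dots,k+1$, the total $R=k$, and the $k$ systems $x_0+x_j\ge1$, $j=1,\dots,k$. Then $\underline\rho(\{0\})=0$ and $\underline\rho(\{0,\dots,k\})=1$. Apply statement 5 of Theorem 1 to the complements of these two sets. It gives a relaxed solution with $x_0=0$ and $x_1+\dots+x_k\le1$. Since $x_j\ge\gamma_j$, the claim follows. ∎

### 4.3 Allocation under two-sided constraints

The allocations of Theorems 2 and 3 cannot simply be averaged, because the second may violate the upper constraints by an unbounded factor. We combine the two arguments in the dual instead.

**Theorem 4.** *Let $k\ge1$ and $\delta>0$, and put*
$$\eta=\frac1k\sum_{m=1}^k\frac1{m(1+\delta)-1}.$$
*The factors*
$$\alpha=(1+\eta)\,\kappa(k),\qquad\gamma=\frac1{(1+\delta)k}$$
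*are sufficient for all instances with overlap $k$.*

*Proof.* Take $x$, $y$, and $w$ as in Lemma 1. Lemma 2, with $\beta$ as in Corollary 2, gives
$$(1+\eta)\,\hat\rho(y)\le y^\top x. \tag{7}$$
Fix $s>0$ and write $c_m=m(1+\delta)-1$. Let $m_i\le k$ be the number of lower systems with $w^j_i>(1+\delta)s$. We claim that
$$\frac{m_i}k\le\mathbf 1[w_i-y_i>s]+\frac1k\sum_{m=1}^k\mathbf 1[y_i>c_ms]. \tag{8}$$
This is clear if $m_i=0$ or $w_i-y_i>s$. Otherwise $y_i\ge w_i-s>c_{m_i}s$, so the first $m_i$ indicators in the sum equal 1.

Choose $z\in\mathcal C$ attaining $\underline\rho(\{w-y>s\})$. Multiply (8) by $z_i$, sum over $i$, and apply (3) to obtain
$$\underline\rho(\{w-y>s\})\ge\frac1{k\gamma}\sum_{j\in\mathcal M^-}x\big(\{w^j>(1+\delta)s\}\big)-\frac1k\sum_{m=1}^k\rho(\{y>c_ms\}).$$
Since $k\gamma(1+\delta)=1$, the integral of the right-hand side over $s>0$ equals $w^\top x-\eta\hat\rho(y)$. By (4) and (7),
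$$\Delta(x,p)\le(1+\eta)\hat\rho(y)-y^\top x\le0 .$$
So Condition 1 holds, and Theorem 1 applies. ∎

**Corollary 3.** *For overlap $k\to\infty$, the factors $\alpha=\kappa(k)+O(k^{-1/2}\ln k)$ and $\gamma=1/(k+\sqrt k)$ are sufficient. Every sufficient pair has $\alpha\ge\kappa(k)$ and $\gamma\le1/k$. For overlap 1, a pair is sufficient if and only if $1/\alpha+\gamma\le1$.*

*Proof.* We have $\eta\le(1/\delta+1+\ln k)/k$, so $\delta=k^{-1/2}$ gives the first claim. The second follows from Corollary 2 and Theorem 3. For $k=1$, Theorem 4 gives the pairs $(1+1/\delta,\,1/(1+\delta))$. The pair $(1,0)$ follows from Corollary 2 by dropping the lower systems. Necessity is proved in Appendix B. ∎

### 4.4 Computation for continuous variables

The infinitely many requirements of universality amount to one additional lower system. The following argument extends the linear programming approach of [9] to our setting.

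**Theorem 5.** *Let the data and factors be rational, and let $r_j$ and $g_j$ be given by value oracles with a known bound on the encoding length. In polynomial time, one can find a universal allocation in $\mathcal C(\alpha,\gamma)$ or decide that none exists.*

*Proof.* Put $c_i(\lambda)=a_i(\lambda-b_i)$ and $V(\lambda)=\max_{z\in\mathcal C}\sum_i\min(z_i,c_i(\lambda))$. On a compact interval, a convex function can be approximated uniformly by an affine function plus a nonnegative combination of functions $-\min(\cdot,\lambda)$. For affine $f$, the cost is constant on $\Sigma$. Hence $x\in\Sigma$ is universal if and only if
$$\sum_i\min(x_i,c_i(\lambda))\ge V(\lambda)\qquad\text{for all }\lambda.$$
The left-hand side is the minimum of $x(S)+\sum_{i\notin S}c_i(\lambda)$ over $S\subseteq\mathcal N$. So universality is equivalent to
$$x(S)\ge G(S):=\sup_\lambda\Big(V(\lambda)-\sum_{i\notin S}c_i(\lambda)\Big)\qquad\text{for all }S\subseteq\mathcal N.$$
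The function $G$ is finite, since $G(S)\le\rho(S)$. It is a convex function of $a(S)$ plus a modular function, and is therefore supermodular.

Each $G(S)$ is the value of a linear program in $z\in\mathcal C$, $\lambda$, and variables $t_i\le\min(z_i,c_i(\lambda))$. Submodular functions can be minimized in polynomial time, and polynomial-time separation implies polynomial-time optimization over rational polyhedra with bounded encoding length per inequality [10]. Thus $G(S)$ is computable in polynomial time. The same two results then solve the system $x\in\mathcal C(\alpha,\gamma)$, $x(S)\ge G(S)$. ∎

The constraints are linear in $\alpha$ and $\gamma$ as well. So the same method finds, for example, the smallest $\alpha$ for a given instance and a given $\gamma$.

### 4.5 A greedy algorithm for integer variables

For integer variables we take $a=\bar e$. Some restriction on $a$ is needed even for box constraints, although none is stated in [15, Corollary 1]. For $R=1$, $x\in\{0,1\}^2$, $a=(1,4)$, and $b=(0,\frac14)$, the quadratic optimum is $(0,1)$. For $f(y)=|y-\frac14|$ it costs $\frac54$, whereas $(1,0)$ costs $\frac34$.

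Consider upper constraints with overlap $k$ and integer $R,l,u,r_j$. We may assume $l=0$. Otherwise, replace $x$ by $x-l$, $b$ by $b+l$, and $r_j(S)$ by $r_j(S)-l(S)$. A factor for the shifted instance is also valid for the original one.

Fix $\tau>0$ and define
$$h(t)=\tau\Big[\Big(1+\frac1{1+k\tau}\Big)^t-1\Big],\qquad d_t=h(t)-h(t-1)=\frac{h(t-1)+\tau}{1+k\tau}.$$
Let $L$ be the least integer with $h(L)\ge1$.

For each system $j$, we keep $L$ *layers* $x^{j1},\dots,x^{jL}\in\mathbb Z_{\ge0}^{\mathcal N_j}$, each satisfying the unrelaxed constraints of that system. Let $T_{jt}$ be the set of $i\in\mathcal N_j$ for which $x^{jt}+e^i$ violates these constraints. Let $t_{ij}\in\{0,\dots,L\}$ be the largest $t$ with $i\in T_{j1}\cap\dots\cap T_{jt}$. The *price* of activity $i$ is
$$\pi_i=\sum_{j:\,i\in\mathcal N_j}h(t_{ij}).$$

**Algorithm 1.** Start with $x=0$ and all layers zero. Repeat $R$ times:

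1. Among the activities with $x_i<u_i$ and $\pi_i<1$, choose one with the smallest $x_i+b_i$.
2. Increase $x_i$ by 1. In every system $j$ that involves $i$, add $e^i$ to layer $t_{ij}+1$.

**Theorem 6.** *Algorithm 1 returns an integer allocation that meets the total and the box constraints exactly, and the upper constraints up to the factor $L$. It satisfies $\Phi_f(x)\le\Phi_f(z)$ for all convex $f$ and all integer $z\in\mathcal C$. For $\tau=1/(k\ln k)$, we have $L=(1+o(1))\log_2k$. No factor below $\kappa(k)$ has this property for all instances.*

*Proof.* An activity with $\pi_i<1$ has $t_{ij}<L$ in all its systems, so step 2 is possible. On $\mathcal N_j$, the vector $x$ is the sum of $L$ feasible layers, which gives the factor $L$. We first prove the following invariant.

> If $z\ge0$ satisfies the unrelaxed upper constraints, and $z_i\le x_i$ whenever $\pi_i<1$, then $z(\mathcal N)\le x(\mathcal N)$.

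By integrality, $T_{jt}$ is the union of the sets that are tight for layer $x^{jt}$. Hence it is tight itself, and it only grows over time. Therefore
$$\sum_i\pi_iz_i\le\sum_{j,t}d_t\,z(T_{jt})\le\sum_{j,t}d_t\,x^{jt}(T_{jt}). \tag{9}$$
Consider the contribution of one placed unit of activity $i$ to the right-hand side.

- When the unit was placed, $i$ had a price $\pi'<1$. The coefficients $d_t$ of its layers thus sum to at most $(\pi'+k\tau)/(1+k\tau)\le1$.
- If the unit lies in layer $t$ of system $j$, it contributes there only when $i\in T_{jt}$. In that case $t_{ij}\ge t$, and so $d_t\le h(t_{ij})$. Its total contribution is thus at most the current price $\pi_i$.

With $\bar\pi_i=\min(1,\pi_i)$, inequality (9) now gives $\sum_i\bar\pi_iz_i\le\sum_i\bar\pi_ix_i$. The assumption on $z$ gives $\sum_i(1-\bar\pi_i)z_i\le\sum_i(1-\bar\pi_i)x_i$. Adding the two proves the invariant.

If step 1 had no candidate, the invariant applied to any $z\in\mathcal C$ would give $x(\mathcal N)\ge R$. So all $R$ iterations are completed.

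Give the $t$th unit of activity $i$ the key $b_i+t$. Its marginal cost $f(b_i+t)-f(b_i+t-1)$ is a nondecreasing function of the key. Let $\lambda$ be the key of the $m$th placed unit, and let $z\in\mathcal C$ be integer. Just before this unit is placed, the units of $z$ with key below $\lambda$ form a vector to which the invariant applies. Hence there are at most $m-1$ of them, and the $m$th smallest key of $z$ is at least $\lambda$. Summing marginal costs gives $\Phi_f(x)\le\Phi_f(z)$.

The estimate of $L$ follows from $L=\big\lceil\ln(1+1/\tau)\big/\ln\big(1+\frac1{1+k\tau}\big)\big\rceil$.

Finally, suppose that a factor $\alpha$ works for all integer instances with overlap $k$. Take an instance from Appendix A, multiply its total and bounds by an integer $H$, and round down. For $z\in\mathcal C$, rounding $Hz$ down and giving the remainder to the free activity yields a feasible integer point. The step $4\Rightarrow5$ in Theorem 1 does not use convexity, so it applies to the integer sets. Dividing by $H$ and taking a limit point gives statement 5 for the original instance. By Appendix A, this forces $\alpha\ge\kappa(k)$. ∎

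## 5 Impact on applications

### 5.1 Bandwidth allocation

Each user of a capacitated network sends traffic over one or more given routes, and $x_i$ is the total rate of user $i$. A utility $W(x)$ is *canonical* if it is symmetric, concave, and nondecreasing with $W(0)=0$ [3]. Examples are the total throughput and the smallest rate. In this setting, no constraint needs to be violated.

**Corollary 4.** *If every route has at most $k$ links, there is a feasible allocation $x$ with $W(x)\ge W(z)/\kappa(k)$ for all feasible $z$ and all canonical $W$. For each $k$, no smaller constant is possible, even with one route per user.*

*Proof.* Use one activity per route and one upper system per link. Add a slack activity, let $R$ be the sum of all capacities, and put $l=0$ and $u=R\bar e$. Apply Corollary 2, and then Corollary 1 to sum over the routes of each user. Take $a=\bar e$, with $b_i=0$ for the users and $b_i=R$ for the slack.

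For $\lambda\le R$ and $f=-\min(\cdot,\lambda)$, the slack has constant cost. The user rates $x'$ of a universal allocation therefore satisfy
$$\sum_i\min(x'_i,\lambda)\ge\sum_i\min(z_i,\lambda) \tag{10}$$
for all feasible $z$. As all rates are at most $R$, this holds for every $\lambda$. Condition (10) is weak supermajorization. It is equivalent to the statement that, for each $m$, the $m$ smallest entries of $x'$ have at least the sum of the $m$ smallest entries of $z$, and it implies $W(x')\ge W(z)$ [12]. The vector $x=x'/\kappa(k)$ is feasible, and $W(x)\ge W(x')/\kappa(k)$ by concavity.

For the converse, take an instance of Appendix A, converted to $a=\bar e$ and $b=0$. It describes a line of $k$ hops with parallel links, together with a separate link of capacity $R$ for the copies of the free activity. Suppose that a feasible $x$ achieves ratio $\alpha$. The sum of the $m$ smallest entries is canonical and homogeneous, so $\alpha x$ satisfies (10). Cut its entries off at the common level that makes their sum $R$. The result still satisfies (10) for all $z\in\mathcal C$, so it is universal. Hence $\alpha\ge\kappa(k)$. ∎

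For instance, with routes of at most ten links the ratio is below $4.6$, for any number of users and any capacities.

### 5.2 Stratified sampling with several classifications

Let stratum $i$ have size $N_i$ and standard deviation $s_i>0$. The variable part $\sum_iN_i^2s_i^2/x_i$ of the sampling variance equals $\Phi_f$ for $a_i=N_is_i$, $b=0$, and $f(y)=1/y$. Other convex functions $f$ measure the deviation from the Neyman allocation in other ways.

Suppose that the strata are the cells of a two-way table with prescribed row and column totals, and that sample sizes are continuous. This is a two-sided instance with overlap 2. Theorem 4 with $\delta=1$ gives a design with the exact sample size and cell bounds, whose margins lie between $\frac14$ and $\frac{10}3$ times their targets. For every $f$, it is at least as good as the best design with exact margins. These worst-case constants do not depend on the size of the table, and Theorem 5 finds the best constants for a given table.

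## 6 Conclusions and outlook

We have shown that the independence of an optimal allocation from the cost shape extends to overlapping submodular constraints, at a price determined by the overlap alone. We found this price exactly for one-sided constraints and for overlap 1, and up to lower-order terms in general.

Three questions remain. The exact trade-off for two-sided constraints with a fixed overlap $k\ge2$ is open. For integer variables, our bounds differ asymptotically by the factor $1/\ln2$, and we have not treated lower constraints. Finally, Theorem 5 relies on the ellipsoid method, and a combinatorial algorithm for the two-sided case would be valuable.

## Appendix A: Necessity of the factors for upper constraints

Both appendices use the following grid. Fix $q>1$ and an integer $T\ge1$. For $\xi\in(0,1]$, let
$$\iota(\xi)=\min\{T,\lfloor\log_q(1/\xi)\rfloor\}.$$
The set $\{\xi:\iota(\xi)=t\}$ has length $U_t$, where $U_t=q^{-t}-q^{-t-1}$ for $t<T$ and $U_T=q^{-T}$. We always have $q^{\iota(\xi)}\le1/\xi$, and we have $q^{\iota(\xi)+1}\ge1/\xi$ if $\iota(\xi)<T$. Put
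$$\Lambda=\sum_{t=0}^Tq^tU_t=1+T(q-1)/q .$$

We use the following result of Blanchet, Lam, Liu, and Wang [1, Theorem 2(ii) with $t=0$]. It does not require finite means.

> Let $k$ distributions on $\mathbb R$ have decreasing densities on their supports, and let $Q_1,\dots,Q_k$ be their quantile functions. The supremum, over all couplings, of the essential infimum of the sum equals
> $$\inf\ \sum_{j=1}^k\frac1{\beta_0}\int_{\beta_j}^{\beta_j+\beta_0}Q_j(1-t)\,dt,$$
> where the infimum is over $\beta_0,\dots,\beta_k\ge0$ with sum 1 and $0<\beta_0<1$.

**Choice of a coupling.** Let $\mathcal A$ be the set of factor vectors described in part 2 of Theorem 2. The function $A$ is convex and lower semicontinuous, and the simplex is compact. Hence $\mathcal A$ is closed and convex. It lies in the positive orthant and is closed under increasing coordinates.

Suppose that $\alpha\notin\mathcal A$. By separation, there are $c\ge0$ and $\sigma$ with
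$$c^\top\alpha<\sigma<\inf_{\alpha'\in\mathcal A}c^\top\alpha'.$$
After increasing $c$ slightly, we may assume that all $c_j>0$. Fix $q>1$ with $c^\top\alpha<\sigma/q$.

If $\xi_j$ is uniform on $(0,1]$, then $c_j/\xi_j$ has a decreasing density and $Q_j(1-t)=c_j/t$. The $j$th term in the cited formula is thus $c_jA(\beta_0,\beta_j)$. So there are uniform variables $\xi_1,\dots,\xi_k$ with
$$\sum_jc_j/\xi_j\ge\sigma\quad\text{almost surely.} \tag{11}$$

**The instance.** The activities are the tuples $i\in\{0,\dots,T\}^k$ and one free activity that belongs to no system. Let $R=1$. System $j$ consists of the bounds
$$x(\{i:i_j=t\})\le U_t,\qquad t=0,\dots,T.$$
Its submodular function assigns to $S$ the sum of $U_t$ over the groups that $S$ meets. Define $p_i=\sum_jc_jq^{i_j}$ for the tuples, and $p=0$ for the free activity. Every relaxed solution satisfies
$$p^\top x\le(c^\top\alpha)\,\Lambda. \tag{12}$$

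**A lower bound on $\hat\rho(p)$.** Choose an integer $T_0\ge0$ with $q^{T_0}\min_jc_j\ge\sigma$. For $0\le m\le T-T_0$, let $z^m$ be $q^{-m}$ times the distribution of the tuple
$$\big(\iota(q^{-m}\xi_1),\dots,\iota(q^{-m}\xi_k)\big),$$
and give the remaining mass to the free activity. The mass of the group $\{i_j=t\}$ is the length of $\{\xi\le q^{-m}:\iota(\xi)=t\}$, which is at most $U_t$. So $z^m\in\mathcal C$.

Every tuple in the support of $z^m$ has $p_i\ge\sigma q^{m-1}$. This follows from (11) if all its coordinates are below $T$, and from the choice of $T_0$ otherwise. Thus $\rho(\{p>s\})\ge q^{-m}$ for $s<\sigma q^{m-1}$, and
$$\hat\rho(p)\ge\sum_{m=0}^{T-T_0}\sigma(q^{m-1}-q^{m-2})\,q^{-m}=\frac\sigma q\,(T-T_0+1)\,\frac{q-1}q .$$
Since $\sigma/q>c^\top\alpha$, this exceeds the bound (12) for large $T$. Condition 1 fails, so by Theorem 1 the factors $\alpha$ are not sufficient. ∎

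## Appendix B: Necessity of the trade-off for overlap 1

Let $(\alpha,\gamma)$ be sufficient for overlap 1. We show that $\gamma\le1-1/\alpha$. Increasing $\alpha$ preserves sufficiency, so it is enough to treat $\alpha>1$.

**The instance.** The activities are the pairs $(i,j)$ with $i,j\in\{0,\dots,T\}\cup\{*\}$, and $R=2$. For $t=0,\dots,T$, the upper system requires that row $t$ receives at most $U_t$, and the lower system that column $t$ receives at least $U_t$. Row $*$ and column $*$ have no bound. Define
$$p_{ij}=q^{i+1}-\alpha^2q^j,$$
where a term with index $*$ is omitted. Every relaxed solution satisfies
$$p^\top x\le(\alpha q-\gamma\alpha^2)\,\Lambda. \tag{13}$$

**Positive levels.** The allocation that puts $U_t$ on both $(t,*)$ and $(*,t)$ for each $t$ is feasible. It shows that
$$\int_0^\infty\rho(\{p>s\})\,ds\ge q\Lambda .$$

**Negative levels.** Let $D=(\alpha-1)^2$, take $s\ge D$, and put $\mu=D/s$. Set $\iota(\xi)=*$ for $\xi\le0$. Let $z$ be the distribution of $(\iota(\xi-\mu),\iota(\xi))$ for $\xi$ uniform on $(0,1]$, plus mass 1 on $(*,*)$. This allocation is feasible. If $\xi>\mu+q^{-T}$, the corresponding pair satisfies
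$$p_{ij}\ge\frac1{\xi-\mu}-\frac{\alpha^2}{\xi}\ge-\frac{(\alpha-1)^2}{\mu}=-s,$$
where the second step is the Cauchy–Schwarz inequality. Hence
$$\underline\rho(\{p<-s\})\le D/s+q^{-T}.$$
This quantity is also at most 2 for every $s$, and it is zero for $s\ge\alpha^2q^T$. As $T\to\infty$, we obtain
$$\int_0^\infty\underline\rho(\{p<-s\})\,ds\le DT\ln q+O(1).$$

**Conclusion.** Condition 1 and (13) give
$$(\alpha q-\gamma\alpha^2)\Lambda\ge q\Lambda-DT\ln q-O(1).$$
Divide by $\Lambda$, let $T\to\infty$, and then let $q\to1$. The result is $\alpha-\gamma\alpha^2\ge1-(\alpha-1)^2$, which is equivalent to $\gamma\le1-1/\alpha$. ∎
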